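# Exact Minimax Error of Noisy 1-Bit Compressive Sensing for Every Well-Conditioned Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of a $k$-sparse signal in $\mathbb R^p$ from $n$ noisy, sign-flipped 1-bit Gaussian measurements with unknown covariance $\Sigma$. Jia and Zhu bounded the error of least squares with the minimax concave penalty (MCP) in terms of a restricted invertibility factor. We find the quantity that determines the optimal error for each $\Sigma$. Suppose that the spectrum of $\Sigma$ and the noise level stay bounded away from zero and infinity, and that the flip probability stays bounded below $1/2$. Let $k$, $p/k$ and $n/(k\log(p/k))$ tend to infinity. Then the minimax squared Euclidean error, in probability, is asymptotic to $k\Gamma/(nJ)$. Here $J$ is a Fisher information, and $\Gamma$ is an explicit function of the number of disjoint, small, poorly conditioned blocks of $\Sigma$. Our estimator attains this value within any fixed factor above one, given $k$ and the bounds just mentioned. It uses exhaustive search in general and runs in polynomial time when the correlations are uniformly summable. The error can be smaller than restricted eigenvalue bounds by an arbitrarily large factor.

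**Keywords:** 1-bit compressive sensing; correlated measurements; exact minimax error; screening

**MSC:** 62C20; 62J07; 94A12

## 1. Introduction

Recording only the sign of a measurement makes acquisition and storage cheap. Recovering a sparse signal from such signs is the task of 1-bit compressive sensing (CS) [1]. In practice the signs are noisy, and the entries of a measurement vector are correlated in an unknown way. This paper asks how much accuracy a given correlation structure costs.

For standard Gaussian measurements, the order of the error is well understood. Jacques et al. [2] studied the noiseless rate. Chen and Yuan [3] analyzed projected gradient descent, and Chen and Maleki [4] established instance optimality of normalized binary iterative hard thresholding. Matsumoto and Mazumdar [5] treated probit and logistic noise, up to logarithmic factors. For unknown covariance, Plan and Vershynin [6] and Huang et al. [7] analyzed the Lasso. Jia and Zhu [8] proved that a global minimizer of MCP least squares has error of order $\sqrt{k\log p/n}$. Their theorem assumes the null consistency condition of [9], and its constant involves a restricted invertibility factor (RIF) and the $\ell_1$-norm of the signal.

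More is known for linear measurements. Let $\phi_\ell$ be the least eigenvalue among the $\ell\times\ell$ principal submatrices of $\Sigma$. Best subset selection has squared error $O(k\log(p/k)/(n\phi_{2k}))$, as follows from its prediction bound [10,11]. Su and Candès [12] found the exact minimax constant for $\Sigma=I$. The work closest to ours is that of Ji and Jin [13] and Jin, Zhang and Zhang [14], who obtained optimal rates for the Hamming loss with random supports and nearly sparse Gram matrices. Recent work on ill-conditioned designs [15] concerns efficient prediction on random supports. To our knowledge, the exact Euclidean minimax error for a general correlated design has not been determined in either measurement model.

We determine it for the model of [8], in the asymptotic regime of Assumption 1 below, which requires a bounded spectrum and a positive noise level. The answer is at most
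$$(2+o(1))\,\frac{k\log(p/k)}{nJ}\,\max_{\ell\ge1}\frac1{\ell\,\phi_\ell}.$$
Thus a small eigenvalue matters only if few coordinates produce it. The reason is that the coordinates of a large interacting group reveal one another, so locating them costs little.

Several tools are borrowed. Screening connected subgraphs comes from [14], and the one-step score is Le Cam's device [16]. Encoding a set by a small "fingerprint" is the container idea of Kleitman and Winston [17]. The averaging over levels is an energy increment argument as in [18]. The lower bound adapts the independent-block prior used in [12].

Section 2 fixes the notation. Section 3 presents the theorem, the algorithm and the proofs. Section 4 evaluates the error in examples and compares it with MCP. Section 5 concludes.

## 2. Preliminaries

The measurements are
$$y=c\odot\operatorname{sign}(Ax+b).\tag{1}$$
The rows $A_i$ are $\mathcal N(0,\Sigma)$, the $b_i$ are $\mathcal N(0,\epsilon^2)$, and the signs $c_i$ equal $1$ with probability $\eta$. All are independent. Write $\|\cdot\|$ for the Euclidean or operator norm and $\|v\|_\Sigma^2=v^t\Sigma v$. The signal lies in
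$$\mathcal X=\{x:\|x\|_0\le k,\ \|x\|_\Sigma=1\}.$$
The restriction of $v$ to $T\subseteq[p]$ is $v_T$, padded with zeros when needed.

We have $\mathbb E[y_i\mid A_i]=m(A_i^tx)$, where $m(t)=(2\eta-1)(2\Phi(t/\epsilon)-1)$. For $Z\sim\mathcal N(0,1)$, put
$$\alpha=\mathbb E[Zm(Z)]=(2\eta-1)\sqrt{\frac2{\pi(1+\epsilon^2)}},\qquad q=\frac{m'}{1-m^2},\qquad J=\mathbb E[q(Z)m'(Z)].$$

**Assumption 1.** *For a fixed $K\ge2$, the eigenvalues of $\Sigma$ and the noise level $\epsilon$ lie in $[1/K,K]$, and $\eta\in[1/2+1/K,1]$. As $n\to\infty$,*
$$k\to\infty,\qquad L:=\log(p/k)\to\infty,\qquad kL/n\to0.$$

The parameters $\Sigma,\epsilon,\eta,x$ may vary with $n$. The symbol $C_K$ denotes constants depending only on $K$, and "w.h.p." means with probability tending to one. Both $\alpha$ and $J$ lie in $[1/C_K,C_K]$. By the Mills ratio bound, $q$ and the first three derivatives of $\log(1\pm m)$ are bounded by $C_K(1+|t|)^3$.

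**Definition 1.** *Let $\phi(U)=\lambda_{\min}(\Sigma_{UU})$. Let $N_\ell(t)$ be the largest number of pairwise disjoint sets $U\subseteq[p]$ with $|U|=\ell$ and $\phi(U)\le t$. Define*
$$\Gamma=\max_{\ell\ge1,\ t>0}\ \frac{2\log_+\big(N_\ell(t)/k\big)}{\ell\,t}.\tag{2}$$

Since $N_1(K)=p$, $N_\ell(t)\le p$, and $N_\ell(t)=0$ for $t<\phi_\ell$, we have
$$\frac{2L}K\le\Gamma\le2L\max_\ell\frac1{\ell\phi_\ell}\le2KL.\tag{3}$$
Hence a maximizer in (2) has $\ell\le K^2$ and $\log(N_\ell(t)/k)\ge L/K^2$.

**Lemma 1.** *Take $n'\asymp n$ rows of (1), and put $\hat\Sigma=A^tA/n'$ and $\xi=y-\alpha Ax$. Fix $s\ge1$.*

*(a) $\max_{|T|\le sk}\|\hat\Sigma_{TT}-\Sigma_{TT}\|=o_P(1)$.*

*(b) If $\mathcal T$ is a deterministic family of sets of size at most $sk$, then w.h.p.*
$$\max_{T\in\mathcal T}\|A_T^t\xi\|^2/n'\le C_K(sk+\log|\mathcal T|).$$

**Proof.** A standard Gaussian $n'\times d$ matrix has singular values in $\sqrt{n'}\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ [19]. There are $e^{O(kL)}=e^{o(n)}$ sets $T$, so (a) follows by a union bound.

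For (b), write $A=Ax\,x^t\Sigma+A^\perp$, where $A^\perp$ is independent of $(Ax,y)$. Then
$$A^t\xi=\langle Ax,\xi\rangle\Sigma x+(A^\perp)^t\xi.$$
The first term has norm $O_P(\sqrt{n'})$, because the summands of $\langle Ax,\xi\rangle$ are centered. Given $\xi$, the second term is centered Gaussian with covariance at most $K\|\xi\|^2I$, and $\|\xi\|^2\le2n'$ w.h.p. The chi-square tail bound and a union bound finish the proof. □

**Lemma 2** ([20], Theorem 1). *Let $\mathcal H_d$ keep the $d$ entries of largest magnitude. If $\|\beta\|_0\le k\le d$, then for every $v$,*
$$\|\mathcal H_d(v)-\beta\|^2\le\big(1+2\sqrt{k/d}\big)\|v-\beta\|^2.$$

## 3. The Least-Squares Approach with Block Screening

### 3.1. The Minimax Error

**Theorem 1.** *Let Assumption 1 hold and fix $\delta\in(0,1)$.*

*(i) Every estimator, even one that knows $\Sigma,\epsilon,\eta$, satisfies*
$$\sup_{x\in\mathcal X}\mathbb P\Big(\|\hat x-x\|^2\ge(1-\delta)\frac{k\Gamma}{nJ}\Big)\to1.$$

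*(ii) There is an estimator that uses only $A,y,k,K,\delta$ and satisfies*
$$\sup_{x\in\mathcal X}\mathbb P\Big(\|\hat x-x\|^2>(1+\delta)\frac{k\Gamma}{nJ}\Big)\to0.$$

*(iii) Suppose also that, for a known fixed function $\omega$ with $\omega(t)\to0$ as $t\to0$,*
$$\max_i\sum_j|\Sigma_{ij}|\,\mathbf 1\{|\Sigma_{ij}|\le t\}\le\omega(t)\qquad\text{for all }t>0.\tag{4}$$
*Then (ii) holds for an estimator that uses polynomially many arithmetic operations in $n$ and $p$.*

**Proof of (i).** Let $(\ell,t)$ attain (2), and take $N=N_\ell(t)$ disjoint sets as in Definition 1. On each set $U$, choose a unit vector $v_U$ with $\|v_U\|_\Sigma^2\le t$. Discard the set containing the index $1$, if there is one. From the others, form $k'=\lfloor(k-1)/\ell\rfloor$ groups of $N'=\lfloor(N-1)/k'\rfloor$ sets each. Then $\log N'\sim\log(N/k)\to\infty$.

Draw one set $U_g$ uniformly and independently from each group $g$. With $e_1$ the first basis vector, put
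$$a^2=\frac{2(1-\delta)\log N'}{nJt},\qquad\tilde x=\frac{e_1}{\sqrt{\Sigma_{11}}}+a\sum_gv_{U_g},\qquad x=\frac{\tilde x}{\|\tilde x\|_\Sigma}\in\mathcal X.$$
Since $k'a^2\to0$, we have $\|\tilde x\|_\Sigma\to1$ uniformly.

Fix a group $g$ and the choices in all other groups. Let $x^0$ be the normalized signal with the term of group $g$ omitted. The $\Sigma$-angle $\vartheta$ between $x$ and $x^0$ satisfies $\vartheta^2\le(1+o(1))a^2t$. Moreover,
$$A_i^tx^0=\cos\vartheta\,A_i^tx+\sin\vartheta\,W_i,$$
where, under $x$, $W_i$ is standard normal and independent of $(A_i^tx,y_i)$.

Expand $\log(1+y_im(\cdot))$ to second order at $A_i^tx$. Given $A_i$, its first derivative has mean zero and its second derivative has mean $-qm'$. Hence the log-likelihood ratio $\Lambda=\log(d\mathbb P_x/d\mathbb P_{x^0})$ has mean $\frac12nJ\vartheta^2(1+O(\vartheta))$ and variance $O(n\vartheta^2)$ under $x$. By Chebyshev's inequality, $\Lambda\le(1-\delta/2)\log N'$ w.h.p., uniformly in all choices.

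Let $I$ be the union of the sets in group $g$. Call $g$ *successful* if $\|\hat x_I-x_I\|^2\le(1-\delta)\|x_I\|^2$. In that case $\|\hat x_I\|\le2\|x_I\|$ and $\|\hat x_{U_g}\|\ge\delta\|x_I\|/2$. So $U_g$ belongs to the list
$$\mathcal L=\{U\text{ in group }g:\ \|\hat x_U\|\ge\delta\|\hat x_I\|/4>0\},$$
which has at most $16/\delta^2$ members. Changing measure to $\mathbb P_{x^0}$ and averaging over $U_g$ gives
$$\mathbb P(g\text{ is successful})\le o(1)+(N')^{1-\delta/2}\,\frac{16}{\delta^2N'}=o(1).$$
By Markov's inequality, w.h.p. only $o(k')$ groups are successful. The squared error is then at least
$$(1-\delta-o(1))k'a^2=\big((1-\delta)^2-o(1)\big)\frac{k\Gamma}{nJ}.$$
Since $\delta$ is arbitrary, (i) follows. □

Parts (ii) and (iii) are proved in Section 3.3.

**Remark 1.** *Compared with Theorem 1 of [8], no null consistency is assumed and $\|x\|_1$ does not appear. The constant is optimal for each covariance separately, and ignorance of $\Sigma,\epsilon,\eta$ costs nothing to first order. On the other hand, our result is asymptotic, uses $k$, and excludes $\epsilon=0$, where faster rates hold [2,3].*

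**Table 1.** Bounds on the squared Euclidean error. Linear models have unit noise variance.

| Reference | Measurements | Covariance | Squared error |
|---|---|---|---|
| [7] | 1-bit | unknown, bounded spectrum | $O(k\log p/n)$ |
| [8] | 1-bit | unknown, RIF and null consistency | $O(k\log p/(n\,\mathrm{RIF}^2))$ |
| [10,11] | linear | $\phi_{2k}>0$ | $O(kL/(n\phi_{2k}))$ |
| [12] | linear | $\Sigma=I$ | $(2+o(1))kL/n$, exact |
| Theorem 1 | 1-bit | unknown, bounded spectrum | $(1+o(1))k\Gamma/(nJ)$, exact |

### 3.2. Algorithm for Theorem 1

It suffices to prove (ii) and (iii) for $\delta<1/10$, with $1+C_K\delta$ in place of $1+\delta$. Split the rows into four parts of sizes $n_1=n_2=n_4=\lfloor\delta n\rfloor$ and $n_3=n-3\lfloor\delta n\rfloor$.

Let $C_0=C_0(K,\delta)\ge1$ be the constant of Lemma 3 below, and put $R=\lceil C_0/\delta^2\rceil$. Choose $\rho\le1/(14K^4)$ small enough in terms of $K,\delta,R$, and set
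$$\ell_0=\lceil1/\rho\rceil,\qquad\theta=\frac{\rho\delta}{5\sqrt{C_0}},\qquad\tau=\frac{\rho^{3/2}\delta}{4\sqrt{C_0}}.$$
For (iii), decrease $\tau$ until $\omega(2\tau)\le\theta$. Finally, choose an integer $M$ large enough in terms of these constants. From now on, constants in $O(\cdot)$ may depend on all of them.

**Algorithm 1**

1. *Pilot (part 1).* Let $s=\lceil16K^4\rceil$. Starting from $u=0$, repeat $\lceil\log^2n\rceil$ times
$$u\leftarrow\mathcal H_{sk}\Big(u+\frac{A^t(y-Au)}{2Kn_1}\Big).$$

2. *Calibration (part 2).* Compute $\hat\Sigma=A^tA/n_2$. For any row, define $t_i=A_i^tu/\|u\|_{\hat\Sigma}$. Let $\hat\alpha$ and $\hat\alpha_3$ be the averages of $y_it_i$ and $y_i(3t_i-t_i^3)$ over part 2. Solve
$$1+\hat\epsilon^2=\hat\alpha/\hat\alpha_3,\qquad2\hat\eta-1=\hat\alpha\sqrt{\pi(1+\hat\epsilon^2)/2},$$
and clip the solutions to the ranges of Assumption 1. They define $\hat m$ and $\hat q$.

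   Join $i\ne j$ in a graph $G$ if $|\hat\Sigma_{ij}|\ge\tau$. Let $\mathcal C$ be the family of connected sets of size at most $\ell_0$. Let $\mathcal B(T)$ be the set of vertices within distance $\ell_0$ of $T$.

3. *Screening (part 3).* Put $\psi^0_i=\hat q(t_i)(y_i-\hat m(t_i))$. Let $\psi$ be the projection of $\psi^0$ orthogonal to the vector $(t_i)$, and set $z=A^t\psi/\|\psi\|$. Select the $Mk$ sets $U\in\mathcal C$ with the largest values of
$$\hat Q(U)=\frac{z_U^t\hat\Sigma_{UU}^{-1}z_U}{|U|\,\lambda_{\min}(\hat\Sigma_{UU})},$$
and also the $Mk$ sets with the largest $\|z_U\|$. Let $T_0$ be the union of the selected sets and $\operatorname{supp}(u)$.

4. *Candidate supports.* Put $\mathcal T_0=\{T_0\}$. For (iii), let $\mathcal T_{r+1}=\{\mathcal B(T):T\in\mathcal T_r\}$. For (ii), let $\mathcal T_{r+1}$ consist of all sets
$$\mathcal B\big(T\cup T'\cup F\cup F'\cup\hat H(v')\big),\qquad T,T'\in\mathcal T_r,\quad|F|,|F'|\le2\rho k.$$
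Here $v'$ runs through a minimal $\kappa$-net of the unit vectors supported on $T\cup T'\cup F$, with $\kappa=\theta\sqrt\rho/(2K)$. The set $\hat H(v')$ indexes the $\lceil16K^2k/\theta^2\rceil$ entries of $\hat\Sigma v'$ of largest magnitude.

5. *Refitting (part 4).* Let $\hat\beta_r$ minimize $\|y-A\beta\|$ over vectors supported on a member of $\mathcal T_r$. Output
$$\hat x=\frac1{R\hat\alpha}\sum_{r=1}^R\hat\beta_r.$$

If a step is undefined, or $G$ has a degree above $4K^2/\tau^2$, output zero. The version for (iii) runs in polynomial time, since $|\mathcal C|=O(p)$ and each $\mathcal T_r$ has one member.

### 3.3. Error Analysis of Algorithm 1

By Lemma 1(a), w.h.p. $\max_{ij}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\tau/2$. Since $\sum_j\Sigma_{ij}^2\le K^2$, the degree condition then holds. Each vertex lies in $O(1)$ members of $\mathcal C$, and $|\mathcal B(T)|=O(|T|)$. Distinct nonadjacent vertices satisfy $|\Sigma_{ij}|\le2\tau$.

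Let $\bar u=u/\|u\|_\Sigma$, let $\vartheta$ be the $\Sigma$-angle between $u$ and $x$, and define
$$\sigma=(n_3J)^{-1/2},\qquad h=(x-\cos\vartheta\,\bar u)/\sigma.$$
Outside $\operatorname{supp}(u)$, the vector $h$ equals $x/\sigma$.

**Lemma 3.** *W.h.p. $\|h\|^2\le C_0kL$, where $C_0$ depends only on $K$ and $\delta$. Moreover, $\hat\alpha-\alpha=o_P(\sqrt{kL/n})$, and*
$$z=\Sigma h+\Sigma^{1/2}g+\chi,\qquad\|\chi\|=o_P(\sqrt{kL}),\tag{5}$$
*where $g\sim\mathcal N(0,I_p)$ is independent of parts 1 and 2.*

**Proof.** Let $u,u^+$ be consecutive iterates in Step 1, and let $I$ be the union of their supports and that of $x$. By Lemma 1(a), the eigenvalues of $A_I^tA_I/n_1$ lie in $[1/(2K),2K]$. Lemma 2, applied on $I$, gives
$$\|u^+-\alpha x\|\le\Big(1+\frac1{4K^2}\Big)\Big[\Big(1-\frac1{4K^2}\Big)\|u-\alpha x\|+\frac{\|A_I^t\xi\|}{2Kn_1}\Big].$$
This is a contraction. With Lemma 1(b), the final iterate satisfies $\|u-\alpha x\|^2\le C_KkL/n_1$. Hence $\vartheta^2\le C_KkL/n_1$, which proves the bound on $h$.

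Given $u$, Chebyshev's inequality yields $\hat\alpha=\alpha\cos\vartheta+O_P(n^{-1/2})$, which proves the second claim. Gaussian integration by parts gives $\mathbb E[m(Z)(3Z-Z^3)]=\alpha/(1+\epsilon^2)$, so $\hat\alpha_3=\alpha/(1+\epsilon^2)+o_P(1)$. Thus $\hat\epsilon$ and $\hat\eta$ are consistent.

Now condition on parts 1 and 2. Write $x=\cos\vartheta\,\bar u+\sin\vartheta\,x^\perp$, with $\bar u,x^\perp$ orthonormal for $\Sigma$. In part 3, decompose
$$A_i=Z_i\Sigma\bar u+W_i\Sigma x^\perp+A_i^\perp,\qquad Z_i=A_i^t\bar u,\quad W_i=A_i^tx^\perp.$$
The vector $\psi$ is orthogonal to $(Z_i)$ and independent of $A^\perp$. So $(A^\perp)^t\psi/\|\psi\|$ is exactly Gaussian. Adding independent standard normal multiples of $\Sigma\bar u$ and $\Sigma x^\perp$ turns it into $\Sigma^{1/2}g$. Therefore, up to a vector of norm $O_P(1)$,
$$z=\frac{\langle\psi,W\rangle}{\|\psi\|}\Sigma x^\perp+\Sigma^{1/2}g.$$
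Integration by parts in $W_i$ gives
$$\mathbb E[\psi_i^0W_i]=\sin\vartheta\ \mathbb E[\hat q(t_i)m'(A_i^tx)].$$
By consistency and dominated convergence, the last expectation and $\mathbb E(\psi_i^0)^2$ both equal $J+o_P(1)$, and $\mathbb E[\psi_i^0t_i]=o_P(1)$. Also $\sum_it_iW_i=O_P(\sqrt n)$. Chebyshev's inequality now gives
$$\langle\psi,W\rangle/\|\psi\|=(1+o_P(1))\sqrt{n_3J}\sin\vartheta+O_P(1).$$
Since $h=\sqrt{n_3J}\sin\vartheta\,x^\perp$, this proves (5). □

Define $Q(U)$ as $\hat Q(U)$ with $\Sigma$ in place of $\hat\Sigma$. By Lemma 1(a), $\hat Q(U)=(1+o_P(1))Q(U)$ uniformly on $\mathcal C$.

**Lemma 4.** *W.h.p., every $U\in\mathcal C$ that is disjoint from $T_0$ satisfies*
$$Q(U)\le(1+3\delta)^2\Gamma,\qquad\|z_U\|^2\le9KL.$$

**Proof.** Put $\mu=\Sigma h+\chi$, so that $\|\mu\|^2\le4K^2C_0kL$ w.h.p. Call $U\in\mathcal C$ *contaminated* if it contains a $j$ with $|\mu_j|>\min(\delta/K^2,\ell_0^{-1/2})\sqrt L$. There are $O(k)$ contaminated sets, with a constant that does not depend on $M$.

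Let $X_U=\|\Sigma_{UU}^{-1/2}(\Sigma^{1/2}g)_U\|^2$, a chi-square variable with $|U|$ degrees of freedom. For an uncontaminated set, (3) gives
$$\sqrt{Q(U)}\le\sqrt{\frac{X_U}{|U|\phi(U)}}+\delta\sqrt\Gamma,\qquad\|z_U\|\le\sqrt{KX_U}+\sqrt L.\tag{6}$$

We count the sets with $X_U>(1+\delta)^2\Gamma|U|\phi(U)$. Divide $\mathcal C$ into $O(1)$ classes, each given by $|U|=\ell$ and $t/(1+\delta/2)<\phi(U)\le t$. Every set in a class meets a member of a maximal disjoint subfamily of that class. Hence, by (2), the class has $O(N_\ell(t))=O(ke^{\Gamma\ell t/2})$ members. By Chernoff's bound, each is counted with probability
$$O\big(e^{-(1+\delta)\Gamma\ell\phi(U)/2}\big)=o\big(e^{-\Gamma\ell t/2}\big),$$
where we used $\Gamma\to\infty$. The expected count is therefore $o(k)$. Similarly, the expected number of sets with $X_U>4L$ is $O(pe^{-3L/2})=o(k)$.

By (6), for large $M$, w.h.p. fewer than $Mk$ sets have $Q(U)>(1+2\delta)^2\Gamma$, and fewer than $Mk$ have $\|z_U\|^2>9KL$. Each of the two selected lists thus contains a set below the corresponding threshold. A set disjoint from $T_0$ was not selected, so its score is no larger. □

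For a vector $v$, define its set of heavy coordinates by
$$H(v)=\{j:|(\Sigma v)_j|>\theta\|v\|/\sqrt k\}.$$
It has at most $K^2k/\theta^2$ elements.

**Lemma 5.** *W.h.p., for $r\le R+1$, all members of $\mathcal T_r$ have size $O(k)$, and $\log|\mathcal T_r|\le5\rho2^rkL$. In version (ii), the following also holds for $r\le R$. If $T,T'\in\mathcal T_r$, $|F|\le2\rho k$, and $v$ is supported on $T\cup T'\cup F$, then some member of $\mathcal T_{r+1}$ contains $\mathcal B(T\cup T'\cup F\cup H(v))$.*

**Proof.** The size bound follows by induction. Each net has $e^{O(k)}$ points, and each of $F,F'$ can be chosen in $e^{2\rho kL+O(k)}$ ways. So $\log|\mathcal T_{r+1}|\le2\log|\mathcal T_r|+5\rho kL$ for large $n$.

For the last claim, the case $v=0$ is trivial, so let $\|v\|=1$. Let $v'$ be the nearest net point. By Lemma 1(a), $\|(\hat\Sigma v')_{\hat H(v')}\|\le2K$. Hence the entries of $\hat\Sigma v'$ outside $\hat H(v')$ are at most $\theta/(2\sqrt k)$ in magnitude. Put $F'=H(v)\setminus\hat H(v')$. Since $|F'|=O(k)$, Lemma 1(a) gives
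$$|F'|\,\frac{\theta^2}{4k}\le\|(\Sigma v-\hat\Sigma v')_{F'}\|^2\le(K\kappa+o(1))^2.$$
Thus $|F'|\le2\rho k$, and $F'$ is admissible in Step 4. □

Define the energy missed at level $r$ and its decrement by
$$E_r=\min_{T\in\mathcal T_r}\|h_{T^c}\|^2,\qquad\Delta_r=E_r-E_{r+1}\ge0.$$
For a given $r$, let $T$ attain this minimum and put $w=h_{T^c}=x_{T^c}/\sigma$. By minimality at level $r+1$,
$$\|w_{T^+}\|^2\le\Delta_r\qquad\text{whenever }T\subseteq T^+\in\mathcal T_{r+1}.\tag{7}$$

In version (iii), write $\Sigma=\Sigma^G+\Sigma^\circ$, where $\Sigma^G$ keeps the diagonal and the entries on edges of $G$. Condition (4) bounds the absolute row sums of $\Sigma^\circ$ by $\theta$. So $\|\Sigma^\circ\|\le\theta$ and $\|\Sigma^G\|\le2K$.

The next lemma is the main step. It shows that whatever cannot be captured cheaply consists of small, nearly independent blocks, which the screening controls.

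**Lemma 6.** *W.h.p., for $1\le r\le R$,*
$$\sqrt{E_r}\le(1+3\delta)\sqrt{k\Gamma}+C_K\Big(\delta\sqrt{kL}+\sqrt{\Delta_{r-1}}+\sqrt{\Delta_r}\Big).$$

**Proof.** Put $\tilde g=z-\Sigma h$. By (5), $\|\tilde g_{\operatorname{supp}(x)}\|=o_P(\sqrt{kL})$. For a set $U$, let $f_U=(\Sigma(h-h_U))_U$, so that
$$z_U=\Sigma_{UU}h_U+f_U+\tilde g_U.$$
If $U\in\mathcal C$ is disjoint from $T_0$, then Lemma 4 and $\sqrt{\phi(U)}\|h_U\|\le\|\Sigma_{UU}^{1/2}h_U\|$ give
$$\|h_U\|\le(1+3\delta)\sqrt{|U|\Gamma}+K\big(\|f_U\|+\|\tilde g_U\|\big).\tag{8}$$

*Version (ii).* Let $F_0$ index the $\lceil\rho k\rceil$ entries of $w$ of largest magnitude, and put $S=\operatorname{supp}(w)\setminus F_0$. Lemma 5 and (7) give $\|w_{F_0}\|^2\le\Delta_r$. Also $h_i^2\le C_0L/\rho$ for $i\in S$.

Consider the connected components $U$ of the graph induced on $S$. Call $U$ *isolated* if $|U|\le\ell_0$ and $\|f_U\|_\infty\le\delta\sqrt L$. By (8) and Minkowski's inequality, the part of $w$ on isolated components has norm at most
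$$(1+3\delta)\sqrt{k\Gamma}+2K\delta\sqrt{kL}.$$

To treat the other components, hold the data fixed. Form a random set $F_1$ by keeping each element of $S$ independently with probability $\rho/2$. Put
$$v=\tfrac\rho2(h-h_S)+h_{F_1}.$$
Then $v$ is supported on $T\cup F_0\cup F_1$, and $\|v\|\le\|h\|$. We claim that each vertex of a non-isolated component $U$ lies in $\mathcal B(F_1\cup H(v))$ with probability at least $1/80$.

If $|U|>\ell_0$, at least $\ell_0$ points of $U$ lie within distance $\ell_0$ of the given vertex. One of them is in $F_1$ with probability at least $1-e^{-1/2}$.

Otherwise, some $j\in U$ has $|(f_U)_j|>\delta\sqrt L$. Consider
$$Y=\tfrac\rho2\big(\Sigma(h-h_S)\big)_j+\sum_{i\in F_1\setminus U}\Sigma_{ji}h_i.$$
Its mean is $\rho(f_U)_j/2$, so $\mathbb EY^2\ge\rho^2\delta^2L/4$. No $i\in S\setminus U$ is adjacent to $j$. Each independent summand is therefore bounded by
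$$2\tau\sqrt{C_0L/\rho}\le\rho\delta\sqrt L/2\le(\mathbb EY^2)^{1/2}.$$
It follows that $\mathbb E(Y-\mathbb EY)^4\le4(\mathbb EY^2)^2$, and hence $\mathbb EY^4\le40(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge\rho\delta\sqrt L/4$ with probability at least $9/640>1/80$.

On this event, either $F_1$ meets $U$, or
$$|(\Sigma v)_j|=|Y|>\theta\sqrt{C_0L}\ge\theta\|v\|/\sqrt k,$$
in which case $j\in H(v)$. In both cases $U\subseteq\mathcal B(F_1\cup H(v))$. This proves the claim.

Since $k\to\infty$, we have $|F_0\cup F_1|\le2\rho k$ with probability $1-o(1)$. So for some admissible $F_1$, the set $\mathcal B(F_1\cup H(v))$ carries at least $1/100$ of the squared norm of $w$ on non-isolated components. By Lemma 5 and (7), that squared norm is at most $100\Delta_r$. Adding the three parts of $w$ proves the lemma for version (ii).

*Version (iii).* Let $T_r$ be the single member of $\mathcal T_r$, and consider the components $U$ of the graph induced on $\operatorname{supp}(w)$.

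If $|U|>\ell_0$, walk around a spanning tree of $U$ and cut the walk into pieces of $\ell_0$ vertices. This covers $U$ by at most $3|U|/\ell_0$ members of $\mathcal C$, all contained in $U$. By Lemma 4, (3) and $\ell_0\ge14K^4$,
$$K^2\|z_U\|^2\le27K^3L|U|/\ell_0\le|U|\Gamma.$$
Since $\|h_U\|\le K\|\Sigma_{UU}h_U\|$, inequality (8) holds for these components too.

No edge joins $U$ to another component or to $T_{r-1}$. Thus
$$f_U=(\Sigma^Gh_{T_r\setminus T_{r-1}})_U+(\Sigma^\circ h)_U-\Sigma^\circ_{UU}h_U,$$
and so
$$\Big(\sum_U\|f_U\|^2\Big)^{1/2}\le2K\sqrt{\Delta_{r-1}}+2\theta\|h\|.$$
As $\theta\|h\|\le\delta\sqrt{kL}$, the result follows from (8) and Minkowski's inequality. □

**Proof of Theorem 1(ii) and (iii).** Fix $1\le r\le R$, with $T$ and $w$ as above. Let $T'\in\mathcal T_r$ contain the support of $\hat\beta_r$, and put
$$d=\frac{\hat\beta_r-\alpha x_T}{\alpha\sigma}.$$
Comparing $\hat\beta_r$ with $\alpha x_T$ on part 4 gives
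$$\|Ad\|^2\le2\langle Ad,Aw\rangle+\frac2{\alpha\sigma}\langle Ad,\xi\rangle.\tag{9}$$

The family $\mathcal T_r$ is independent of part 4. By Lemmas 1(b) and 5, w.h.p.
$$\frac{\|A^t_{T\cup T'}\xi\|^2}{(n_4\alpha\sigma)^2}\le\frac{C_K}\delta\big(O(k)+\rho2^RkL\big)\le\delta^2kL,$$
provided that $\rho$ is small in terms of $K,\delta,R$.

Next,
$$|\langle\Sigma d,w\rangle|\le\|d\|\big(2K\sqrt{\Delta_r}+\theta\|h\|\big).\tag{10}$$
In version (ii), split $w$ according to $H(d)$. On $H(d)$ use Lemma 5 and (7), and on its complement use $\|w\|_1\le\sqrt k\|h\|$. In version (iii), use (7) and the fact that $\Sigma^Gd$ is supported on $T_{r+1}$.

Divide (9) by $n_4$ and apply Lemma 1(a) and (10). This yields
$$\|d\|\le C_K\big(\sqrt{\Delta_r}+\delta\sqrt{kL}\big).$$
Since $\|\hat\beta_r/\alpha-x\|/\sigma\le\sqrt{E_r}+\|d\|$, Lemma 6 gives
$$\frac{\|\hat\beta_r/\alpha-x\|}\sigma\le(1+3\delta)\sqrt{k\Gamma}+C_K\Big(\delta\sqrt{kL}+\sqrt{\Delta_{r-1}}+\sqrt{\Delta_r}\Big).$$

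The decrements sum to at most $E_0\le C_0kL$. By the Cauchy–Schwarz inequality,
$$\frac1R\sum_{r=1}^R\Big(\sqrt{\Delta_{r-1}}+\sqrt{\Delta_r}\Big)\le2\sqrt{C_0kL/R}\le2\delta\sqrt{kL}.$$
Average over $r$, and use $L\le K\Gamma/2$ and $n_3\ge(1-3\delta)n$. By Lemma 3, replacing $\alpha$ with $\hat\alpha$ changes the estimate by $o_P(\sqrt{kL/n})$. We conclude that w.h.p.
$$\|\hat x-x\|\le(1+C_K\delta)\sqrt{\frac{k\Gamma}{nJ}}.$$
The sequence of signals was arbitrary, so the convergence is uniform over $\mathcal X$. □

## 4. Examples

The comparisons in this section are analytical. The constants in Algorithm 1 are large, and we make no claim about its finite-sample performance.

### 4.1. Correlated Covariance

The experiments in [8] use $\Sigma_{ij}=\mu^{|i-j|}$. This matrix satisfies (4), so Theorem 1(iii) applies.

**Corollary 1.** *For this covariance with fixed $\mu\in[0,1)$, and under Assumption 1, the minimax squared error in the sense of Theorem 1 is asymptotic to*
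$$\frac{2k\log(p/k)}{nJ}\,\max\Big\{1,\frac1{2(1-\mu)}\Big\}.$$

**Proof.** Singletons have $\phi(U)=1$, and there are $\lfloor p/2\rfloor$ disjoint adjacent pairs with $\phi(U)=1-\mu$. This gives the lower bound on $\Gamma$.

By (3), it remains to show that $\ell\phi_\ell\ge2(1-\mu)$ for $\ell\ge2$. We have $\phi_2=1-\mu$. For $\ell\ge4$, use $\phi_\ell\ge(1-\mu)/(1+\mu)$. For three indices, the inverse of the submatrix is tridiagonal, and its entries grow in magnitude as the gaps shrink. Consecutive indices are therefore worst, and
$$\phi_3=1+\frac{\mu^2}2-\frac\mu2\sqrt{\mu^2+8}\ge\frac23(1-\mu).$$
After squaring, the last inequality reduces to $(1-\mu)^2(1+6\mu)\ge0$. □

In particular, for $\mu\le1/2$ the correlation costs nothing to first order.

### 4.2. Comparison with the Minimax Concave Penalty

Fix an integer $B\ge64$. Let $\Sigma$ be block diagonal with blocks of size $B$, unit diagonal, and within-block correlations $-1/B$. Then $\phi_\ell=1-(\ell-1)/B$ for $\ell\le B$, and $\phi_\ell=1/B$ afterwards. Thus $\ell\phi_\ell\ge1$ for all $\ell$, and $\Gamma=2L$ exactly.

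The optimal error is the same as for independent measurements, and Theorem 1(iii) attains it in polynomial time. A bound involving $1/\phi_{2k}$ loses the factor $B$. For MCP, this loss is not an artifact of the analysis.

Let $\hat\beta$ be a global minimizer of $\|y-A\beta\|^2/(2n)+\mathcal M(\beta)$, where
$$\mathcal M(\beta)=\sum_j\lambda\int_0^{|\beta_j|}\Big(1-\frac t{\lambda\zeta}\Big)_+dt.$$
The null consistency condition of [8] with parameter $1/2$ states that
$$\frac{\langle\xi,Ad\rangle}n\le\frac{\|Ad\|^2}{4n}+\frac{\mathcal M(d)}2\qquad\text{for all }d.\tag{11}$$

**Proposition 1.** *For this covariance, let Assumption 1 hold, fix $\zeta>1$, and suppose that $k\lambda^2\to0$. There is an $x\in\mathcal X$ such that, outside an event of vanishing probability, (11) implies*
$$\|\hat\beta/\alpha-x\|^2\ge\frac{Bk\lambda^2}{100\,\alpha^2}.$$

**Proof.** Let $\alpha x=\beta^0+w$. Here $w$ equals $\lambda\sqrt B/4$ on $\lfloor(k-1)/B\rfloor$ blocks, and $\beta^0$ has one nonzero entry in another block, chosen so that $\|x\|_\Sigma=1$. Then $\|w\|_\Sigma^2\le k\lambda^2/16$.

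With $d=\hat\beta-\beta^0$, optimality gives
$$\frac{\|Ad\|^2}{2n}+\mathcal M(\hat\beta)\le\frac{\langle\xi+Aw,Ad\rangle}n+\mathcal M(\beta^0).$$
Apply (11), the bound $\langle Aw,Ad\rangle\le\|Aw\|^2+\|Ad\|^2/4$, and the subadditivity of $\mathcal M$. We obtain
$$\mathcal M(\hat\beta)\le\frac{2\|Aw\|^2}n+3\mathcal M(\beta^0)\le(1+o_P(1))\frac{k\lambda^2}8.$$
An entry of magnitude at least $\lambda$ contributes at least $\lambda^2/2$ to $\mathcal M$. So $\hat\beta$ has at most $(1/4+o_P(1))k$ such entries. On each remaining coordinate of $\operatorname{supp}(w)$, the error is at least $\lambda\sqrt B/8$. Summing the squares proves the claim. □

With $\lambda\asymp\sqrt{\log p/n}$, as in [8], the squared error of MCP under these conditions exceeds the optimum by a factor at least proportional to $B$.

## 5. Conclusions

Under Assumption 1, the minimax squared error of noisy 1-bit CS is asymptotic to $k\Gamma/(nJ)$ for each covariance. It can be attained without knowing the covariance or the noise parameters, and in polynomial time under (4). The quantity $\Gamma$ replaces the restricted invertibility factor and cannot be improved. We leave open whether polynomial time is possible without (4), and what replaces $\Gamma$ when the noise vanishes or the spectrum is unbounded.

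## References

1. Boufounos, P.T.; Baraniuk, R.G. 1-bit compressive sensing. In *Proc. CISS*, 2008; pp. 16–21.
2. Jacques, L.; Laska, J.N.; Boufounos, P.T.; Baraniuk, R.G. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory* **2013**, *59*, 2082–2102.
3. Chen, J.; Yuan, M. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.
4. Chen, J.; Maleki, A. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120.
5. Matsumoto, N.; Mazumdar, A. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.
6. Plan, Y.; Vershynin, R. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory* **2016**, *62*, 1528–1537.
7. Huang, J.; Jiao, Y.; Lu, X.; Zhu, L. Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM J. Sci. Comput.* **2018**, *40*, A2062–A2086.
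8. Jia, C.; Zhu, L. Data-driven method for robust recovery in 1-bit compressive sensing with the minimax concave penalty. *Mathematics* **2024**, *12*, 2168.
9. Zhang, C.H.; Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Stat. Sci.* **2012**, *27*, 576–593.
10. Raskutti, G.; Wainwright, M.J.; Yu, B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory* **2011**, *57*, 6976–6994.
11. Verzelen, N. Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electron. J. Stat.* **2012**, *6*, 38–90.
12. Su, W.; Candès, E. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Stat.* **2016**, *44*, 1038–1068.
13. Ji, P.; Jin, J. UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Stat.* **2012**, *40*, 73–103.
14. Jin, J.; Zhang, C.H.; Zhang, Q. Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **2014**, *15*, 2723–2772.
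15. Chandrasekaran, G.; Meka, R.; Stavropoulos, K. Sparse linear regression is easy on random supports. arXiv:2511.06211.
16. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press, 1998.
17. Kleitman, D.J.; Winston, K.J. On the number of graphs without 4-cycles. *Discrete Math.* **1982**, *41*, 167–172.
18. Frieze, A.; Kannan, R. Quick approximation to matrices and applications. *Combinatorica* **1999**, *19*, 175–220.
19. Davidson, K.R.; Szarek, S.J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1; North-Holland, 2001; pp. 317–366.
20. Shen, J.; Li, P. A tight bound of hard thresholding. *J. Mach. Learn. Res.* **2018**, *18*(208), 1–42.
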